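# Approximation Schemes for Multi-Level Facility Location in Doubling and Minor-Free Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-level facility location problem, each client travels through one open facility on each of $k$ levels. Edwards asked whether this problem has a polynomial-time approximation-preserving reduction to the single-level problem. In general metrics it does not, under standard complexity assumptions. We show that it does, up to a factor $1+\varepsilon$ and for any number of levels, whenever the clients have bounded doubling dimension. This gives polynomial-time approximation schemes for multi-level facility location and multi-level $p$-median on such instances, which include the Euclidean plane.

For planar graphs, and all graphs excluding a fixed minor, we give randomized quasi-polynomial-time schemes for both problems, again for any number of levels. For facility location on these graphs we also give a randomized scheme that is polynomial for each fixed $k$. Finally, when $k$ is part of the input, the problem is strongly NP-hard on trees.

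# Chapter 1. Introduction

Goods often reach a customer through a plant, a warehouse and a depot, and calls reach an exchange through several switches. The multi-level facility location problem asks where each tier of such a hierarchy should be built.

Edwards [Edw01] studied how to carry single-level algorithms over to this problem, and gave two reductions. The first treats each Steiner in-branching of facilities as one facility. It loses nothing, but has exponential size. The second uses only paths, and he showed that it loses at most a factor of 3. He asked whether one reduction could be both small and accurate, or whether the multi-level problem is inherently harder.

In general metrics it is harder [KS16, Li13]. However, the instances that motivate the problem are geographic, as were the random and city instances in Edwards's experiments. On such instances the single-level problem can be approximated to any accuracy. We ask whether this remains true when levels are added.

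## 1.1 Approximation Schemes

An *approximation scheme* takes an instance and $\varepsilon\in(0,1]$, and returns a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$. A randomized scheme must succeed with probability at least $1/2$. We write poly for a polynomial in the input length whose degree does not depend on $k$ or $\varepsilon$.

A scheme is a PTAS if it takes polynomial time for each fixed $\varepsilon$. It is an EPTAS if it takes time $g(\varepsilon)\cdot\mathrm{poly}$, and a QPTAS if it takes quasi-polynomial time for each fixed $\varepsilon$.

A metric has *doubling dimension* at most $\Delta$ if every ball is covered by $2^\Delta$ balls of half the radius. We take $\Delta\ge1$. A set of diameter $R$ whose points are more than $r\le R/2$ apart then has at most $(R/r)^{O(\Delta)}$ points.

A *minor-free metric* is the shortest-path metric of a connected edge-weighted graph that excludes a fixed minor. Hidden constants may depend on that minor.

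## 1.2 Multi-Level Facility Location

### Problem Statement

The input consists of clients $D$, disjoint facility sets $F_1,\dots,F_k$, opening costs $f_i\ge0$, and a metric $d$. Several clients and facilities may share a location. We number the levels from the clients upward, which reverses the order in [Edw01]. Let $n$ be the total number of clients, facilities and locations, so that $k\le n$.

A *route* is a sequence $P=(i_1,\dots,i_k)$ with $i_t\in F_t$. Its length from a point $x$ is
$$c(P,x)=d(x,i_1)+d(i_1,i_2)+\dots+d(i_{k-1},i_k).$$
For a set $I$ of open facilities, let $c_j(I)$ be the least length from client $j$ of a route within $I$, or $\infty$ if there is none. The *multi-level facility location problem* is to minimize
$$f(I)+\sum_{j\in D}c_j(I).$$
The *multi-level $p$-median problem* of [Edw01] has the same objective and also requires $|I\cap F_k|\le p$. Facility location is the case $p=n$.

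**Lemma 1** ([Edw01, Section 2.1]). *In any solution, shortest routes can be chosen so that two routes that share a facility agree from there on.*

*Proof.* For each open facility below the top level, fix one successor on a shortest continuation. Every client uses these successors after its first facility. □

The routes then form disjoint *Steiner in-branchings*, or simply *branchings*, one for each top-level facility used. Two clients of the same branching satisfy
$$d(j,j')\le c_j+c_{j'}. \tag{1.1}$$

### Previous Work

For arbitrary $k$, the best guarantee in general metrics is 3, due to Aardal, Chudak and Shmoys [ACS99]. Zhang [Zha06] obtained 1.77 for two levels. Byrka and Rybicki [BR12] obtained guarantees below 3 for fixed $k$, which tend to 3 as $k$ grows.

Krishnaswamy and Sviridenko [KS16] proved hardness of approximation within 1.539 for two levels and within 1.61 in general. The single-level problem has a 1.488-approximation [Li13], and its threshold of about 1.463 has recently been reached; see [HMM26].

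For a single level, approximation schemes are known in the Euclidean plane [ARR98], in doubling metrics [FRS19, CFS21], and in planar graphs [CPP19]. Driemel et al. [DHP+26] treat instances in which only part of the input has low doubling dimension. We know of no earlier scheme for any of these classes when $k$ is part of the input.

The standard dynamic programs face two obstacles here. A separator must record a remaining service cost for every level, so the number of states is exponential in $k$. Also, one route may cross the same separator about $k$ times, so an error made at each crossing accumulates.

## 1.3 Results

| Metric | Levels | Problem | Result |
|---|---|---|---|
| clients of bounded doubling dimension | any | both | $(1+\varepsilon)$-reduction to one level (Theorem 5) |
| same | any | facility location | randomized EPTAS (Corollary 6) |
| same | any | both | PTAS (Corollary 6) |
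| bounded treewidth | any | both | QPTAS (Theorem 10) |
| minor-free | any | both | randomized QPTAS (Theorem 11) |
| minor-free | fixed | facility location | randomized scheme in time $g(k,\varepsilon)\cdot\mathrm{poly}$ (Theorem 16) |
| trees of height two | part of the input | both | strongly NP-hard (Theorem 18) |

The $p$-median algorithms never exceed the bound $p$.

The schemes for arbitrary $k$ rest on one observation. A client about to join another route may instead join it at a lower level, and pays only for the extra distance. We can therefore restrict the places where routes are joined while leaving the routes themselves free.

# Chapter 2. A Polynomial Reduction to Facility Location

In this chapter the clients have doubling dimension at most $\Delta$. The facilities may lie anywhere in the metric. We show that each branching can be replaced by one with a bounded number of entrances, and that few such branchings need to be considered.

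## 2.1 Patterns

Put $\delta=1/\lceil4/\varepsilon\rceil$. A *scale* is a power of two between half the smallest positive distance and $k$ times the largest distance. For each scale $r$, fix a maximal set $N_r\subseteq D$ whose points are more than $\delta r$ apart. Every client is within $\delta r$ of $N_r$.

**Definition 1.** A *pattern* $\pi$ of scale $r$ consists of

a. a nonempty set $E\subseteq N_r$ of diameter at most $5r/\delta$, and

b. for each $e\in E$, an offset $o(e)\in[r,3r/\delta]$ that is a multiple of $\delta r$.

Its service cost for client $j$ is $c(\pi,j)=\min_{e\in E}\{d(j,e)+o(e)\}$.

A *realization* of $\pi$ is a family of routes $P_e$, $e\in E$, with a common top-level facility and with $c(P_e,e)\le o(e)$. Its cost is the opening cost of the union of the routes. The realization is *strict* if the routes form a branching and $c(P_e,e)\le o(e)-\delta r$ for all $e$.

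For each client $e$ we also allow a pattern of scale zero, with $E=\{e\}$ and $o(e)=0$. All of its realizations count as strict.

By the packing bound, $|E|\le\delta^{-O(\Delta)}$. There are at most $n\,2^{\delta^{-O(\Delta)}}$ patterns of each scale.

**Lemma 2.** *Let $B$ be a branching whose clients have route lengths $c_j$. Some pattern $\pi$ has a strict realization within $B$ and satisfies $c(\pi,j)\le(1+\varepsilon)c_j$ for every client $j$ of $B$.*

*Proof.* Let $j_0$ be a client of $B$ with the shortest route, of length $c_0$. If $c_0=0$, take the pattern of scale zero at $j_0$ and apply (1.1).

Otherwise choose the scale $r$ with $r\le c_0<2r$. Call a client of $B$ *near* if $c_j\le2r/\delta$. Map each near client to a point of $N_r$ within $\delta r$, and let $E$ be the image. By (1.1), the diameter of $E$ is at most $4r/\delta+2\delta r\le5r/\delta$.

For $e\in E$, let $j(e)$ have the shortest route among the clients mapped to $e$, and let $P_e$ be that route. Then $c(P_e,e)\le c_{j(e)}+\delta r$. Let $o(e)$ be the least multiple of $\delta r$ that is at least $c_{j(e)}+2\delta r$. We have
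$$r\le o(e)\le c_{j(e)}+3\delta r\le3r/\delta,$$
so this defines a pattern with a strict realization.

A near client has $c(\pi,j)\le c_j+4\delta r\le(1+4\delta)c_j$. Any other client has $c_0<\delta c_j$. Since $j_0$ is near,
$$c(\pi,j)\le d(j,j_0)+c(\pi,j_0)\le c_j+c_0+2c_0\le(1+3\delta)c_j. \qquad\square$$

Sending clients to the entrance of the shortest route is the argument behind the path reduction [AYZ04]. Here we apply it only to clients for which it is almost free.

**Lemma 3.** *Given a pattern, in time $3^{|E|}\delta^{-O(1)}\cdot\mathrm{poly}$ we can either find a realization that costs no more than any strict realization, or conclude that no strict realization exists.*

*Proof.* For scale zero, choose on each level the cheapest facility at distance zero, if there is one.

For scale $r>0$ we use a subset recursion in the manner of Dreyfus and Wagner [DW71]. Let $\bar d$ be $d$ rounded up to a multiple of $\delta r/k$. This adds at most $\delta r$ to the length of a route.

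We compute $A(i,X,\lambda)$ for each facility $i$, each nonempty $X\subseteq E$, and each multiple $\lambda$ of $\delta r/k$ in $[0,3r/\delta]$. It represents the cost of the facilities below $i$ that bring $X$ to $i$, when length $\lambda$ is reserved for the rest of the route. For larger $\lambda$ its value is $\infty$.

For $i\in F_1$, the value is $0$ if $\bar d(e,i)+\lambda\le o(e)$ for all $e\in X$, and $\infty$ otherwise. For $i\in F_t$ with $t>1$, it is the smaller of
$$\min_{\emptyset\ne Y\subsetneq X}\{A(i,Y,\lambda)+A(i,X\setminus Y,\lambda)\}$$
and
$$\min_{i'\in F_{t-1}}\{f_{i'}+A(i',X,\lambda+\bar d(i',i))\}.$$

Consider $\min_{i\in F_k}\{f_i+A(i,E,0)\}$. If it is finite, unwinding the recursion gives a realization of at most this cost. Conversely, a strict realization respects the offsets under $\bar d$. Splitting it at each facility according to that facility's predecessors gives a derivation in the recursion that pays for each facility once. □

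## 2.2 The Single-Level Instance

The new instance has the same clients. It has one facility for each pattern that Lemma 3 realizes, with the cost of that realization as its opening cost. Its service costs are $c(\pi,j)$.

**Lemma 4.** *These service costs, together with the distances between clients, extend to a metric of doubling dimension $\delta^{-O(\Delta)}$.*

*Proof.* The definition gives $c(\pi,j)\le d(j,j')+c(\pi,j')$. The top-level facility of the realization is within $c(\pi,j)$ of each client $j$, so $d(j,j')\le c(\pi,j)+c(\pi,j')$. Hence the shortest-path closure of the given distances changes none of them.

Consider a ball of radius $R$ in this closure. A pattern of scale $r$ is at least $r$ from every other point, and at most $3r/\delta$ from each point of its set $E$.

Every client in the ball, and every pattern in it of scale at most $\delta R/12$, is within $R/4$ of a client in the concentric ball of radius $2R$. These points are covered by $2^{O(\Delta)}$ balls of radius $R/2$.

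The remaining patterns, apart from the center, have scales in $(\delta R/12,R]$. Their sets $E$ lie in a common set of diameter $O(R/\delta)$. This set contains $\delta^{-O(\Delta)}$ points of $N_r$ for each of the $O(\log(1/\delta))$ relevant scales. There are therefore at most $2^{\delta^{-O(\Delta)}}$ such patterns, and we cover each by its own ball. □

**Theorem 5.** *Suppose the clients of a multi-level instance have doubling dimension at most $\Delta$. In time $2^{(2/\varepsilon)^{O(\Delta)}}\cdot\mathrm{poly}$ we can construct a single-level metric instance on the same clients, of doubling dimension $(2/\varepsilon)^{O(\Delta)}$, with the following properties.*

*a. A single-level solution with $q$ facilities yields a multi-level solution with at most $q$ top-level facilities. Neither the opening cost nor any client's service cost increases.*

*b. A multi-level solution with $q$ top-level facilities yields a single-level solution with at most $q$ facilities. The opening cost does not increase, and each client's service cost grows by a factor of at most $1+\varepsilon$.*

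*Proof.* For (a), open the stored realizations. For (b), split the solution into disjoint branchings by Lemma 1, and apply Lemmas 2 and 3 to each. Lemma 4 bounds the dimension. □

We now use two single-level results for metrics of fixed doubling dimension.

- Facility location with arbitrary opening costs has a randomized EPTAS [CFS21].
- Facility location and $p$-median, both with arbitrary opening costs, have a PTAS by local search [FRS19].

**Corollary 6.** *Let the clients have fixed doubling dimension, and let $k$ be part of the input. Multi-level facility location has a randomized EPTAS. Both it and multi-level $p$-median have a PTAS.* □

# Chapter 3. Minor-Free Graphs with Any Number of Levels

Lemma 2 fails in planar graphs. In a star, a branching may need its own entrance for every leaf. Instead of bounding the total number of entrances, we distribute them over a decomposition of the graph.

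An *elimination tree* of a graph $G$ is a rooted tree on its vertices such that each edge of $G$ joins a vertex to one of its ancestors. The root has depth 1.

In Sections 3.1 and 3.2, $G$ has positive integer edge lengths and a given elimination tree of depth $h$. Let $L\ge2$ be an integer that is at least $k$ times the diameter of $G$.

## 3.1 Plans

**Definition 2.** A *station* is a triple $(u,t,v)$, where $u$ is a vertex, $0\le t<k$, and $v\in\{0,\dots,2L\}$.

a. A *leg* from $(u,t,v)$ to $(u',t',v')$ is a sequence of facilities of levels $t+1,\dots,t'$ such that the walk from $u$ through them to $u'$ has length at most $v-v'$. The sequence is empty if $t'\le t$.

b. A *final leg* from $(u,t,v)$ is a sequence of facilities of levels $t+1,\dots,k$ such that the walk from $u$ through them has length at most $v$.

The cost of a leg is the total opening cost of its facilities.

A station promises that levels $t+1,\dots,k$ can be completed from $u$ within distance $v$. A leg may run anywhere in the graph, and may cross any separator any number of times.

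**Definition 3.** A *plan of width $M$* gives each vertex $x$ a list $\Sigma_x$ of at most $M$ stations, which need not be located at $x$. It must satisfy three conditions.

a. Each station in $\Sigma_x$ has one leg. This leg is final, or leads to an earlier station of $\Sigma_x$, or leads to a station in the list of a proper ancestor of $x$.

b. Each list $\Sigma_x$ contains a designated station $(x,0,v_x)$.

c. At most $p$ legs are final.

The cost of the plan is the sum of the costs of its legs, plus $v_x$ for each client located at each vertex $x$.

**Lemma 7.** *Opening the facilities on the legs of a plan gives a feasible solution that costs no more than the plan.*

*Proof.* We verify the promise of each station, taking ancestors first and each list in order. For a final leg this is immediate. Otherwise follow the leg, and then use the promise of its target. If $t'<t$, skip the repeated levels, which does not lengthen the walk.

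Thus a client at $x$ has a route of length at most $v_x$. Only final legs contain top-level facilities, and each contains one. □

**Lemma 8.** *A cheapest plan of width $M$ can be found in time $(nL)^{O(Mh)}\cdot\mathrm{poly}$.*

*Proof.* A cheapest leg between two given stations is found by dynamic programming over the current facility and the integer length used so far. The same holds for final legs.

For each vertex $x$, each choice of lists for its proper ancestors, and each $q\le p$, compute the least cost of the part of a plan belonging to the subtree of $x$, using at most $q$ final legs. To do so, enumerate $\Sigma_x$ and the targets of its legs. By Definition 3(a), the subtrees of the children then interact only through their numbers of final legs. Combine them one at a time by a knapsack recursion.

There are $(nL)^{O(M)}$ choices at a vertex, and each vertex has fewer than $h$ proper ancestors. □

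## 3.2 Narrow Plans

The next lemma is the main step. The width it gives depends on $k$ only through $\log L$.

**Lemma 9.** *For every feasible solution $I$ there is a plan of width $O(h^2\varepsilon^{-2}\log^2L)$ and cost at most $f(I)+(1+\varepsilon)\sum_jc_j(I)$.*

*Proof.* Form a directed graph on the *states* $(u,t)$, for $0\le t<k$, and a sink $\omega$. Each edge $uu'$ of $G$ gives arcs of the same length between $(u,t)$ and $(u',t)$, in both directions. If $I$ has a facility of level $t+1$ at $u$, add an arc of length zero from $(u,t)$ to $(u,t+1)$, where $(u,k)$ means $\omega$. Different arcs of the second kind belong to different facilities.

Fix a shortest-path tree $T$ directed toward $\omega$. Let $\varphi(s)\le L$ be the distance from state $s$ to $\omega$. A client at $x$ pays $\varphi(x,0)$ in $I$.

Put $\delta=\varepsilon/(4h)$. Divide the values of $\varphi$ into *bands*: the set $\{0\}$ and the intervals $[(1+\delta)^a,(1+\delta)^{a+1})$ for integers $a\ge0$. There are $m=O(\delta^{-1}\log L)$ relevant bands. We build the plan in four steps.

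**1. Choose seeds.** For each vertex $x$ and each band that contains some $\varphi(x,t)$, call the state with the least such $t$ a *seed* of $x$. In particular, $(x,0)$ is a seed.

**2. Grow trails.** Process the vertices with ancestors first, and the seeds of each vertex in any order. From a seed of $x$, follow $T$ to the first state that

- equals $\omega$, or
- is located at a proper ancestor of $x$, or
- lies on a trail built earlier.

This state is the *stop*. It may be the seed itself. The states strictly before the stop form a *trail of $x$*.

Trails are disjoint by construction. Every edge of $G$ leaving the subtree of $x$ leads to a proper ancestor of $x$, so the trails of $x$ stay within that subtree. It follows that a stop other than $\omega$ lies on a trail of $x$, lies on a trail of a proper ancestor, or is located at a proper ancestor.

**3. Mark states.** Mark the following states for $x$:

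- the seeds of $x$;
- on each trail of $x$, the first state in each band;
- each stop of a seed of $x$ that lies on a trail of $x$.

There are at most $m^2+2m$ of these. They give the locations and levels of the stations in $\Sigma_x$. List them in increasing order of the number of arcs of $T$ between them and $\omega$.

**4. Assign legs.** Let $s$ be marked for $x$. If $s$ lies on a trail of $x$, let $z$ be the next state of that trail marked for $x$, or the trail's stop if there is none. Otherwise $s$ is a seed lying on a trail of a proper ancestor, and we put $z=s$.

If $z=\omega$, give $s$ a final leg. If $z$ lies on a trail of $x$, then it is marked and precedes $s$ in $\Sigma_x$, and we give $s$ a leg to $z$. In both cases the leg uses the facilities on $T$ between $s$ and $z$, and has length at most $\varphi(s)-\varphi(z)$.

In the remaining case we redirect the leg to a state $s'$. If $z$ is located at a proper ancestor $y$, let $s'$ be the seed of $y$ in the band of $z$. Otherwise $z$ lies on a trail of a proper ancestor, and $s'$ is the first state of that trail in the band of $z$. Either way:

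- $s'$ is marked for a proper ancestor of $x$;
- the level of $s'$ is at most the level of $z$;
- $\varphi(s')\le(1+\delta)\varphi(z)$;
- the locations of $s'$ and $z$ are at most $\delta\varphi(z)$ apart.

For the last claim, the locations either coincide or are joined by a part of a trail of length $\varphi(s')-\varphi(z)$.

Give $s$ a leg to $s'$. It uses those facilities on $T$ between $s$ and $z$ whose levels do not exceed the level of $s'$. By the second claim, these include every level the leg requires. By the triangle inequality, its length is at most $\varphi(s)-\varphi(z)+\delta\varphi(z)$.

**Opening cost.** Different legs draw their facilities from arc-disjoint parts of $T$. Their total cost is therefore at most $f(I)$, and at most $p$ of them are final.

**Service cost.** Define the value $v(s)$ of a station as the length of its leg plus the value of its target, with no second term for a final leg. Put $\alpha=1+2\delta$. We claim that $v(s)\le\alpha^a\varphi(s)$ for the stations in the list of a vertex of depth $a$.

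We argue by induction, taking ancestors first and each list in order. The claim is immediate when the leg is not redirected. For a redirected leg,
$$\begin{aligned}v(s)&\le\varphi(s)-\varphi(z)+\delta\varphi(z)+\alpha^{a-1}(1+\delta)\varphi(z)\\&\le\varphi(s)-\varphi(z)+\alpha^a\varphi(z)\\&\le\alpha^a\varphi(s).\end{aligned}$$
Since $\alpha^h\le e^{\varepsilon/2}\le1+\varepsilon$, all values are integers at most $2L$, and $v_x\le(1+\varepsilon)\varphi(x,0)$. □

Each redirection moves a client to the list of a higher vertex. A client is thus redirected fewer than $h$ times, however often its route crosses a separator.

## 3.3 The Approximation Scheme

For a graph of treewidth $w$, a binary tree decomposition of width $O(w)$ and depth $O(\log n)$ can be found in time $2^{O(w)}\cdot\mathrm{poly}$ [RS95, BH98]. Ordering the vertices by their topmost bags gives an elimination tree of depth $O(w\log n)$.

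We also need small integer lengths. We may assume $\varepsilon\le1/8$. Try all relevant powers of two to find $U$ with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, any positive $U$ below one eighth of the smallest positive input number serves instead.

Replace each edge length $\ell$ by the least positive multiple of $\varepsilon U/n^3$ that is at least $\min\{\ell,8U\}$. An optimal solution makes at most $n^3$ edge traversals, so its cost grows by at most $\varepsilon U$. A solution of new cost below $8U$ uses no shortened edge, so its original cost is no larger. After rescaling, the lengths are positive integers and $L=(n/\varepsilon)^{O(1)}$.

Lemmas 7, 8 and 9 now give the following.

**Theorem 10.** *On graphs of treewidth $w$, with $k$ part of the input, multi-level facility location and multi-level $p$-median have a deterministic approximation scheme with running time $2^{(w\varepsilon^{-1}\log n)^{O(1)}}\cdot\mathrm{poly}$.* □

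To pass to minor-free graphs, we use a theorem of Cohen-Addad, Le, Pilipczuk and Pilipczuk [CLPP23]. Let $G$ be minor-free, and let $\Phi$ be the ratio of its largest to its smallest positive distance. In randomized polynomial time, $G$ can be embedded in a graph of treewidth polynomial in $1/\varepsilon$, $\log n$ and $\log\Phi$. No distance decreases, and each distance grows in expectation by a factor of at most $1+\varepsilon$.

**Theorem 11.** *On graphs excluding a fixed minor, with $k$ part of the input, multi-level facility location and multi-level $p$-median have a randomized QPTAS.*

*Proof.* Round the lengths as above, so that $\Phi=(n/\varepsilon)^{O(1)}$, and embed the graph. With its routes fixed, the cost of an optimal solution is its opening cost plus a sum of distances. Its increase is therefore nonnegative and has expectation at most $\varepsilon\,\mathrm{OPT}$.

By Markov's inequality, the increase is at most $2\varepsilon\,\mathrm{OPT}$ with probability at least $1/2$. Apply Theorem 10 in the host graph. The resulting solution costs no more in $G$. Rescaling $\varepsilon$ completes the proof. □

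# Chapter 4. Minor-Free Graphs with Few Levels

For facility location with fixed $k$ we can obtain polynomial time. Assume that $\lambda=1/\varepsilon$ is an integer and $\lambda\ge2$. The algorithm has four steps.

1. **Compute penalties.** Each client receives a price that it may pay instead of being served.
2. **Form groups.** We split the instance into pieces whose diameters are comparable to their penalties.
3. **Solve each group.** We embed it in a graph of small treewidth and use dynamic programming.
4. **Repair.** We serve the clients that paid penalties, at no additional cost.

The penalties resemble the radii of Mettu and Plaxton [MP03]. The separation of scales follows the outline of [CPP19].

## 4.1 Compute Penalties

Define
$$\rho(x)=\min_{P,\,X}\Big\{c(P,x)+\frac{f(P)+2\sum_{j\in X}c(P,j)}{|X|}\Big\}, \tag{4.1}$$
where $P$ ranges over routes and $X$ over nonempty sets of clients. Note that $\rho(x)\le\rho(x')+d(x,x')$.

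We can compute $\rho$ in polynomial time. Fix the first facility $i$ of $P$ and the size of $X$. Then $X$ consists of the clients nearest to $i$. The route minimizes $3c(P,i)+f(P)/|X|$, which is a shortest-path problem.

For any set $I$ of facilities, define its *capped cost*
$$\Psi(I)=f(I)+\sum_{j\in D}\min\{c_j(I),\rho(j)\}.$$

**Lemma 12.** $\sum_j\rho(j)\le9\,\mathrm{OPT}$.

*Proof.* Take a branching of an optimal solution. Let $X$ be its clients, and let $P$ be the route of a client with the least service cost. By (1.1), $c(P,j)\le3c_j$ for $j\in X$. Using $P$ and $X$ in (4.1) gives $\sum_{x\in X}\rho(x)\le f(P)+9\sum_{j\in X}c_j$. Now sum over the branchings. □

**Lemma 13.** *From any set $I$ we can compute, in polynomial time, a solution of cost at most $\Psi(I)$. In particular, an optimal solution has $c_j\le\rho(j)$ for all $j$.*

*Proof.* Suppose a client $x$ has $c_x(I)>\rho(x)$. Let $P$ and $X$ attain (4.1) for $x$. Both service costs and penalties satisfy the triangle inequality in the client's location. So each $j\in X$ has
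$$\min\{c_j(I),\rho(j)\}\ge\rho(x)-d(x,j)\ge\rho(x)-c(P,x)-c(P,j).$$
Opening $P$ lowers the client terms of $\Psi$ by at least
$$\sum_{j\in X}\big(\rho(x)-c(P,x)-2c(P,j)\big)=f(P).$$
Thus $\Psi$ does not increase, and $x$ is now served within $\rho(x)$. After at most $n$ such steps, $\Psi$ equals the true cost.

If an optimal solution had $c_j>\rho(j)$ for some $j$, this procedure would improve it. □

## 4.2 Form Groups

We use padded decompositions [KPR93, AGG+14]. For any $R'>0$, the vertices of a minor-free graph can be partitioned, in randomized polynomial time, into parts of diameter at most $R'$ in the metric $d$. Any given ball of radius $r$ is split with probability $O(r/R')$.

Set aside the clients with $\rho(j)=0$. Give each other client the class $\lfloor\log_\lambda\rho(j)\rfloor$. Choose a residue modulo $\lambda$ uniformly at random, and set aside the clients whose class has that residue.

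The remaining classes form *blocks* of $\lambda-1$ consecutive classes. Each block has a number $R$ such that its penalties lie in $[\varepsilon^\lambda R,R]$. Penalties in different blocks differ by a factor of at least $\lambda$.

For each block, draw a partition with $R'=R/\varepsilon$. Set aside each client of the block whose ball of radius $2R$ is split. A *group* consists of the remaining clients of one block in one part. Each client with positive penalty is set aside with probability $O(\varepsilon)$.

For a group $J$, let $G_J$ be the subgraph induced by the ball of radius $R/\varepsilon+R$ around one of its clients. It is connected and has diameter at most $4R/\varepsilon$. It contains every walk of length at most $R$ that starts in $J$. Let $\mathrm{OPT}_J$ be the least capped cost for the clients $J$ in $G_J$, using the original penalties.

**Lemma 14.** $\sum_J\mathrm{OPT}_J\le\mathrm{OPT}+2\varepsilon\sum_j\rho(j)$.

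*Proof.* Consider a branching of an optimal solution, and ignore its clients that were set aside. If any remain, let $j_0$ have the least penalty, and let $J$ be its group.

By Lemma 13 and (1.1), the clients of the branching in the block of $j_0$ are within $2R$ of $j_0$. They therefore belong to $J$. Their routes have length at most $R$, so we can open these routes in $G_J$.

Each other client $j$ of the branching lies in a higher block. In its own group we let it pay
$$\rho(j)\le\rho(j_0)+c_{j_0}+c_j\le c_j+2\varepsilon\rho(j).$$
Each facility of the optimal solution is opened in at most one group. □

## 4.3 Solve Each Group

We use a theorem of Filtser and Le [FL22]. Let $\beta>0$. A minor-free graph of diameter at most $R'$ can be embedded, in randomized polynomial time, in a graph of treewidth $O_\beta((\log\log n)^2)$. No distance decreases, and each distance increases in expectation by at most $\beta R'$.

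**Lemma 15.** *In time $g(k,\varepsilon)\cdot\mathrm{poly}$ we can find a facility set for $J$ whose expected capped cost is at most*
$$(1+\varepsilon)\Big(\mathrm{OPT}_J+2\varepsilon\sum_{j\in J}\rho(j)\Big).$$

*Proof.* Embed $G_J$ in a graph $H$ using $\beta=\varepsilon^{\lambda+2}/(4k)$, and let $w$ be the treewidth of $H$. Raise each edge length of $H$ to at least
$$\eta=\frac{\varepsilon^{\lambda+1}R}{k\,|V(H)|}.$$
A route is a sum of $k$ distances. Each of the two changes therefore adds at most $\varepsilon^{\lambda+1}R\le\varepsilon\rho(j)$ to its expected length. It remains to minimize capped cost in $H$ within a factor $1+\varepsilon$. We use geometrically rounded labels, as in [Lam14].

Take a binary tree decomposition of width $O(w)$ and depth $O(\log n)$. Join any two vertices of a bag by an edge whose length is their distance. Any two vertices are now joined by a shortest path with at most $q=O(\log n)$ edges. To see this, follow a shortest path and keep one vertex in each successive intersection of adjacent bags between its ends.

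Put $\gamma=\varepsilon/(2kq)$. A *labeling* gives each vertex $u$ and each $0\le t<k$ a label $\psi(u,t)$. The label is $0$, or $\infty$, or a number $\eta(1+\gamma)^a\le2R$ with $a$ a nonnegative integer. Put $\psi(u,k)=0$. Every finite label with $t<k$ must be justified in one of two ways:

- a neighbor $u'$ satisfies $\psi(u,t)\ge d_H(u,u')+\psi(u',t)$; or
- a facility of level $t+1$ is opened at $u$, and $\psi(u,t)\ge\psi(u,t+1)$.

A labeling costs the opened facilities, plus $\min\{\psi(u,0),\rho(j)\}$ for each client $j$ at each vertex $u$. Following a justification lowers the label strictly or raises the level. So every finite label $\psi(u,0)$ yields a route of at most that length.

Conversely, fix a set of open facilities and form the state graph of Section 3.2. Evaluate each path to $\omega$ backward, rounding up to a number $\eta(1+\gamma)^a$ after each edge of $H$. Let $\psi(u,t)$ be the least value of a path from $(u,t)$, replaced by $\infty$ if it exceeds $2R$. The first arc of a minimizing path justifies each finite label.

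A shortest route needs at most $kq$ edges, so rounding multiplies its length by at most $(1+\gamma)^{kq}\le1+\varepsilon$. Clients whose routes are longer than $R$ pay their penalties in any case. Hence the best labeling is within $1+\varepsilon$ of the best capped cost.

The best labeling is found by the usual dynamic program on the decomposition. Its state records the labels in a bag and which of them are already justified. There are $O_{k,\varepsilon}(\log^2n)$ possible labels and $O(kw)$ labels in a bag. The number of states per bag is therefore
$$2^{O_{k,\varepsilon}((\log\log n)^3)},$$
which is at most $g'(k,\varepsilon)\,n$ for a suitable function $g'$. □

## 4.4 Repair

Let $I$ be the union of the facility sets found for the groups, and apply Lemma 13.

**Theorem 16.** *On graphs excluding a fixed minor, multi-level facility location has a randomized approximation scheme with running time $g(k,\varepsilon)\cdot\mathrm{poly}$.*

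*Proof.* The clients set aside contribute $O(\varepsilon)\sum_j\rho(j)$ to $\Psi(I)$ in expectation. Distances in $G$ are no larger than those used for any group. Lemmas 12, 14 and 15 therefore give
$$\mathbb E\,\Psi(I)\le(1+O(\varepsilon))\mathrm{OPT}.$$
The repaired solution costs between $\mathrm{OPT}$ and $\Psi(I)$. Apply Markov's inequality to its excess over $\mathrm{OPT}$, and rescale $\varepsilon$. □

# Chapter 5. Hardness on Trees

The single-level problem can be solved exactly on trees in polynomial time [Kol83]. We show that levels allow a tree to encode an arbitrary set system.

Take a set cover instance with $\nu$ elements and sets $S_1,\dots,S_m$ that cover them. Put $k=m+1$ and $\Lambda=m+2$. Build a tree with root $o$ as follows.

- For each set $S_i$, join a leaf $q_i$ to $o$ by an edge of length $2(m-i)+1$. This leaf has free facilities of levels $i+1,\dots,m$ and a top-level facility of cost 1.
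- For each element, join a vertex $e$ to $o$ by an edge of length $\Lambda$, and place a client at $e$.
- For each $i$ with $e\in S_i$, join a leaf $(e,i)$ to $e$ by an edge of length $i$. This leaf has free facilities of levels $1,\dots,i$.

Put $C=\Lambda+2m+1$. If $e\in S_i$, the route from $e$ through $(e,i)$ to $q_i$ has length exactly $C$.

**Lemma 17.** *Every route from $e$ has length at least $C$. It has length at least $C+2$ unless it ends at a leaf $q_i$ with $e\in S_i$.*

*Proof.* A route that uses another element's leaf, or returns to a leaf of $e$ after visiting some $q_i$, has length at least $3\Lambda\ge C+2$.

Any other route uses leaves of $e$ for levels $1,\dots,t$, for some $1\le t\le m$, and leaves $q_i$ afterward. Its level $t$ facility lies at some $(e,i)$ with $i\ge t$. Its level $t+1$ facility lies at some $q_{i'}$ with $i'\le t$. Reaching $q_{i'}$ takes length at least
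$$2i+\Lambda+2(m-i')+1=C+2(i-i').$$
Continuing to a different leaf adds at least 2. So the length is below $C+2$ only if $i'=i$ and the route ends at $q_i$. □

**Theorem 18.** *When $k$ is part of the input, multi-level facility location, and hence multi-level $p$-median, is strongly NP-hard on trees of height two.*

*Proof.* Let $\tau$ be the size of a minimum cover. Such a cover gives a solution of cost $\nu C+\tau$.

Conversely, suppose a solution opens $a$ top-level facilities, whose sets leave $b$ elements uncovered. Then $\tau\le a+b$. By Lemma 17 the solution costs at least $\nu C+a+2b$. Hence $\mathrm{OPT}=\nu C+\tau$. All numbers in the instance are polynomially bounded. □

# Chapter 6. Concluding Remarks

The answer to Edwards's question depends on the metric. In general metrics, levels make facility location harder to approximate. When the clients have bounded doubling dimension, his Steiner in-branching reduction can be made polynomial with an arbitrarily small loss, and single-level schemes apply to any number of levels.

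Minor-free graphs lie between these cases. Levels make exact optimization hard even on trees. By Theorem 11, they do not make the problem APX-hard on any minor-free class, unless NP has randomized quasi-polynomial algorithms.

We have not obtained a polynomial-time scheme for minor-free graphs when $k$ is unbounded, even for trees. Theorem 16 also does not cover the $p$-median problem, because its repair step may open additional top-level facilities.

# Bibliography

[ACS99] K. Aardal, F. Chudak, and D. Shmoys. A 3-approximation algorithm for the $k$-level uncapacitated facility location problem. *Information Processing Letters*, 72, 1999.

[AGG+14] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, and K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. In *STOC*, 2014.

[ARR98] S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. In *STOC*, 1998.

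[AYZ04] A. Ageev, Y. Ye, and J. Zhang. Improved combinatorial approximation algorithms for the $k$-level facility location problem. *SIAM Journal on Discrete Mathematics*, 18, 2004.

[BH98] H. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 27, 1998.

[BR12] J. Byrka and B. Rybicki. Improved LP-rounding approximation algorithm for $k$-level uncapacitated facility location. In *ICALP*, 2012.

[CFS21] V. Cohen-Addad, A. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 68, 2021.

[CLPP23] V. Cohen-Addad, H. Le, Ma. Pilipczuk, and Mi. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. In *FOCS*, 2023.

[CPP19] V. Cohen-Addad, Ma. Pilipczuk, and Mi. Pilipczuk. A polynomial-time approximation scheme for facility location on planar graphs. In *FOCS*, 2019.

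[DHP+26] A. Driemel, J. Höckendorff, I. Psarros, C. Sohler, and D. Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.

[DW71] S. Dreyfus and R. Wagner. The Steiner problem in graphs. *Networks*, 1, 1971.

[Edw01] N. Edwards. *Approximation Algorithms for the Multi-Level Facility Location Problem*. PhD thesis, Cornell University, 2001.

[FL22] A. Filtser and H. Le. Low treewidth embeddings of planar and minor-free metrics. In *FOCS*, 2022.

[FRS19] Z. Friggstad, M. Rezapour, and M. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. *SIAM Journal on Computing*, 48, 2019.

[HMM26] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[Kol83] A. Kolen. Solving covering problems and the uncapacitated plant location problem on trees. *European Journal of Operational Research*, 12, 1983.

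[KPR93] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.

[KS16] R. Krishnaswamy and M. Sviridenko. Inapproximability of the multilevel uncapacitated facility location problem. *ACM Transactions on Algorithms*, 13, 2016.

[Lam14] M. Lampis. Parameterized approximation schemes using graph widths. In *ICALP*, 2014.

[Li13] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Information and Computation*, 222, 2013.

[MP03] R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32, 2003.

[RS95] N. Robertson and P. Seymour. Graph minors XIII: The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63, 1995.

[Zha06] J. Zhang. Approximating the two-level facility location problem via a quasi-greedy approach. *Mathematical Programming*, 108, 2006.
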